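\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\ve}{\varepsilon}
\newcommand{\n}{\noindent}
\newcommand{\pf}{\smallskip\noindent{\it Proof.} }
\newcommand{\fine}{~~$\diamond$\medskip}

\begin{document}

\title{Dispersion and inefficiency of a highly rational crowd\\ walking fast in the open plane}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Priuli's first order mean field game for pedestrians in the plane. The dynamics contain a smooth isotropic repulsion of finite range. The costs do not depend on the density, and make a lone pedestrian walk at speed $\lambda$ in a fixed direction. A crowd whose members ignore each other when choosing their controls is then socially optimal, and its standard deviation grows at most like $t^{1/3}$, uniformly in $\lambda$. We prove that, if $\lambda$ exceeds a threshold depending only on the repulsion, every solution of the mean field game has standard deviation of exact order $(\lambda t^2)^{1/5}$ after an initial transient. For a fixed initial crowd and a horizon longer than such a transient, its mean cost exceeds the optimum by an amount of exact order $\sqrt\lambda$. For an explicit family of wide, egg-shaped initial crowds and long horizons, we also find the asymptotic constant and the shape of the expanding crowd.

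\medskip
\n{\bf Key words.} Crowd dynamics, mean field games, non--local drift, price of anarchy, self--similarity

\medskip
\n{\bf AMS subject classifications.} 35Q89, 49N80, 91A16, 35B40
\end{abstract}

\section{Introduction}

Pedestrians plan their paths, but they are also displaced by their neighbors. A class of macroscopic crowd models~\cite{CPT,CrPrTo} keeps the two effects apart by letting each individual move according to
\begin{equation}\label{eq:dyn}
\dot y(t)=v_b(t)+v_i[\rho(t)](y(t))\,.
\end{equation}
Here $\rho(t)$ is the distribution of the crowd, the \emph{interaction velocity} $v_i$ is a non--local repulsion, and the \emph{behavioral velocity} $v_b$ is a control. Cristiani, Priuli and Tosin~\cite{CrPrTo} classify crowds by the way $v_b$ is chosen. \emph{Basic} pedestrians optimize as if they were alone. \emph{Highly rational} pedestrians foresee the whole curve $\rho(\cdot)$, which leads to a mean field game in the sense of Lasry and Lions~\cite{LL}.

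Priuli~\cite{P} proved that this game has solutions in $\R^2$ with bounded, compactly supported densities. His motivation was to use them as targets towards which a less rational crowd should be steered. One would therefore like to improve the existence theorem by showing that at least one solution is nearly optimal for the group, or keeps the group together about as well as the basic behavior does.

In this paper we determine how far such improvements can go in the simplest environment. The plane is empty, nobody dislikes crowding, and everybody is rewarded at rate $\lambda$ for advancing in the direction $e_1$. The basic crowd is then socially optimal. For $\lambda$ above a threshold which depends only on the repulsion, and after an initial transient, we show that \emph{every} highly rational crowd has size of order $(\lambda t^2)^{1/5}$ and, for a fixed initial distribution, wastes an amount of order $\sqrt\lambda$. The bounds are two--sided and uniform in the horizon.

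Heuristically, the cause is a race for the front. Those ahead are pushed forward, at the expense of those behind. In a smooth crowd of diameter $r$ the push has size $r^{-3}$, so leading for a time $t$ is worth $\lambda tr^{-3}$, while overtaking costs $r^2/t$. The incentive persists until $r^5\sim\lambda t^2$. The pushes add up to zero, so all the effort spent on the race is lost. A proof has to do without the smoothness assumed here: the solutions are not known to be unique, and could a priori form clusters or lanes.

That Nash equilibria need not be socially optimal is classical, and is pointed out in~\cite{CrPrTo}. For mean field games the gap was computed in linear--quadratic models by Carmona, Graves and Tan~\cite{CGT}. Cardaliaguet and Rainer~\cite{CR} estimated it for second order games on the torus. Their bounds are expressed through the equilibrium itself and have different exponents, and the upper one requires a separable Hamiltonian and convexity. Power laws for the spreading of a population were found by Bonnemain, Gobron and Ullmo~\cite{BGU}, and proved by Cardaliaguet, Munoz and Porretta~\cite{CMP} and by Munoz~\cite{M}. Those theorems concern one dimensional games with the local crowd aversion cost $\rho^\theta$, and use displacement convexity and elliptic regularity. Our game is two dimensional and is coupled only through the dynamics. We know of no earlier estimate of its inefficiency or of its rate of dispersion.

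We only use the optimality of the equilibrium paths, tested against random deviations. Averaging such inequalities is a standard way to bound the price of anarchy from above~\cite{R}. Here the deviations are built on the equilibrium itself, and they also give the lower bounds.

The paper is organized as follows. Section~\ref{sec:main} states the results. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the two theorems, and Section~\ref{sec:fine} discusses a remedy and some open problems.

\section{Main results}\label{sec:main}

Each pedestrian follows~\eqref{eq:dyn} and minimizes
\begin{equation}\label{eq:cost}
\int_0^T\Big(\frac12|v_b(t)|^2+1\Big)\,dt+h(y(T))
\end{equation}
over $v_b\in L^2([0,T];\R^2)$. The corresponding mean field system on $(0,T)\times\R^2$ is
\begin{equation}\label{eq:mfg}
\left\{\begin{array}{l}
-\partial_t\phi+\frac12|D_x\phi|^2-v_i[\rho(t)]\cdot D_x\phi-1=0\,,\\[3pt]
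\partial_t\rho+\mathrm{div}\big(\rho\,(-D_x\phi+v_i[\rho(t)])\big)=0\,,\\[3pt]
\rho(0)=\rho_0\,,\qquad\phi(T,\cdot)=h\,.
\end{array}\right.
\end{equation}

\begin{defn}
A \emph{solution pair} $(\phi,\rho)$ of~\eqref{eq:mfg} consists of a viscosity solution $\phi\in W^{1,\infty}((0,T)\times\R^2)$ of the first equation and a distributional solution $\rho$ of the second, with the prescribed data. The curve $\rho(\cdot)$ is continuous in the $1$--Wasserstein metric, and its values are absolutely continuous probability measures.
\end{defn}

\n The following assumptions hold throughout.

\begin{description}
\item[(A1)] $v_i[\rho]=-\nabla W*\rho$, where $W\in C^3(\R^2)$ is radial, nonincreasing in $|x|$, supported in a ball $B(0,R)$ with $R\ge1$, and $W(0)>0$. We put $w:=\int W\,dx$.
\item[(A2)] $\rho_0$ is a bounded probability density with compact support, and $\lambda>0$. The exit cost $h$ is bounded in $C^2(\R^2)$ and $\lambda$--Lipschitz, and
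$$
h(x)=-\lambda x_1\qquad\mbox{whenever}\quad\mathrm{dist}(x,\mathrm{supp}\,\rho_0)\le(4\lambda+2\|\nabla W\|_\infty)T\,.
$$
\end{description}

\n Assumption (A1) covers the repulsion $-\kappa\xi/|\xi|^2$ of~\cite[Remark 2.1]{P}, with smooth radial cut--offs. The truncation of $h$ only serves to meet the hypotheses of~\cite{P}, from which we take one result.

\begin{prop}[{\cite[Theorem 2 and Sections 3.1--3.2]{P}}]\label{prop:P}
Solution pairs exist. For every solution pair, $\phi$ is the value function of~\eqref{eq:dyn}--\eqref{eq:cost}, and there is a random path $\Gamma$, with a deterministic Lipschitz bound, such that $\Gamma(t)$ has law $\rho(t)$ for all $t$ and $\Gamma$ is almost surely optimal for~\eqref{eq:dyn}--\eqref{eq:cost} among the paths starting from $\Gamma(0)$.
\end{prop}

\n The cited sections apply to any Lipschitz curve of measures, hence to any solution $\rho$, whose velocity field is bounded.

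By a \emph{collective behavior} we mean any random $H^1$ path $\Gamma$ such that $\Gamma(0)$ has law $\rho_0$. Its control $v_b$ is defined by~\eqref{eq:dyn}, with $\rho(t)$ the law of $\Gamma(t)$. Its \emph{mean cost} $\J$ is the expectation of~\eqref{eq:cost}, and its \emph{size} is
$$
\sigma(t):=\big(\E|\Gamma(t)-\E\Gamma(t)|^2\big)^{1/2}.
$$
For a solution pair, $\J=\int\phi(0,\cdot)\,d\rho_0$. A lone pedestrian would choose $v_b\equiv\lambda e_1$, and this control defines the \emph{basic behavior}.

\begin{prop}\label{prop:basic}
The basic behavior minimizes $\J$ among all collective behaviors, with value
$$
\J_0:=T-\tfrac12\lambda^2T-\lambda\int x_1\,d\rho_0\,.
$$
Its size satisfies $\sigma(t)\le\sqrt2\,\sigma(0)+Ct^{1/3}$, where $C$ depends only on $W$.
\end{prop}

\pf Let $\tilde\Gamma$ be an independent copy of $\Gamma$ and $\Delta:=\Gamma-\tilde\Gamma$. Since $\nabla W$ is odd, $\E\,v_i[\rho](\Gamma)=-\E\nabla W(\Delta)=0$. The point $z:=\Gamma(0)+\int_0^Tv_i\,dt$ lies where $h$ is linear, so
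\begin{equation}\label{eq:hlow}
h(\Gamma(T))\ge-\lambda z_1-\lambda\int_0^T|v_b|\,dt\,.
\end{equation}
As $\frac12|v_b|^2-\lambda|v_b|\ge-\frac12\lambda^2$, we get $\J\ge\J_0$, with equality for $v_b\equiv\lambda e_1$.

For the size we borrow the idea of the interaction Morawetz estimate~\cite{CKSTT}. Along the basic behavior, for a smooth even $\varphi$ and $u:=\varphi*\rho(t)$, symmetrization gives
$$
\frac d{dt}\E\varphi(\Delta)=2\,\E\big[\nabla u(\Gamma)\cdot v_i[\rho](\Gamma)\big]=-\E\big[(\nabla u(\Gamma)-\nabla u(\tilde\Gamma))\cdot\nabla W(\Delta)\big].
$$
The choice $\varphi=\frac12|x|^2$ yields $(\sigma^2)'=\E\theta(\Delta)$, where $\theta(x):=-x\cdot\nabla W(x)\ge0$. Now take $\varphi=\sqrt{1+|x|^2}$. On $B(\Gamma,R)$ we have
$$
D^2u\ge c\,\rho(B(\Gamma,R))\,\mathrm{Id}\ge c'(\theta*\rho)(\Gamma)\,\mathrm{Id}\,.
$$
Since $-\nabla W(\Delta)$ is a nonnegative multiple of $\Delta$ and vanishes for $|\Delta|\ge R$,
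$$
\frac d{dt}\E\varphi(\Delta)\ge c'\,\E\big[(\theta*\rho)(\Gamma)^2\big]\ge c'\big((\sigma^2)'\big)^2.
$$
Also $1\le\E\varphi(\Delta)\le1+\sqrt2\,\sigma$. Integration and the Cauchy--Schwarz inequality give $\sigma(t)^2\le\sigma(0)^2+C\sqrt{t\sigma(t)}$, and the bound follows.\fine

Our main result concerns all solutions of~\eqref{eq:mfg}.

\begin{thm}\label{thm:main}
Assume (A1)--(A2) and set $r(t):=(\lambda t^2)^{1/5}$. There are constants $\lambda_0,c,C>0$, depending only on $W$, such that for $\lambda\ge\lambda_0$ every solution pair has the following properties.
\begin{description}
\item{\it (i)} If $r(T)\ge C(1+\sigma(0))$, then
$$
c\,\sqrt{\frac{\lambda}{1+\sigma(0)}}\ \le\ \J-\J_0\ \le\ C\sqrt\lambda\,.
$$
\item{\it (ii)} If $t\le T$ and $r(t)\ge C(1+\sigma(0))$, then $c\,r(t)\le\sigma(t)\le C\,r(t)$.
\item{\it (iii)} For each $p\in(0,1)$ there is $\delta>0$, depending only on $W$ and $p$, such that
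$$
\rho(t)\big(B(x,\delta r(t))\big)\le p\qquad\mbox{for all }x\in\R^2\mbox{ and all }t\le T\mbox{ with }\delta r(t)\ge R\,.
$$
\end{description}
\end{thm}

Part {\it (iii)} shows that the growth of $\sigma$ is not due to a few stragglers. No fixed fraction of the crowd stays together on a scale much smaller than $r(t)$.

The second result is an example in which the leading terms can be computed. For $|y_2|\le1$ put $b:=\sqrt{1-y_2^2}$, and define
$$
M(y):=\frac5{36}\,(y_1+b)^2(2b-y_1)\quad\mbox{on}\quad D:=\{|y_2|\le1,\ -b\le y_1\le2b\}\,,
$$
with $M:=0$ elsewhere. This is a probability density. Its support is an egg, made of a half disc at the rear and a half ellipse at the front.

\begin{thm}\label{thm:egg}
Assume (A1)--(A2), $\lambda\ge\lambda_0$, and $\rho_0=L^{-2}M(\cdot/L)$ with $L\ge1$. Set
$$
L(t):=\Big(L^{5/2}+\tfrac56\sqrt{5w\lambda}\;t\Big)^{2/5},\qquad\omega:=L^{-1/16}+\sqrt{L/L(T)}\,.
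$$
Then every solution pair satisfies, with $C$ depending only on $W$,
$$
\Big|\J-\J_0-\frac13\sqrt{\frac{5w\lambda}L}\,\Big|\le C\sqrt\omega\,\sqrt{\frac\lambda L}\,,
$$
and, for all $t\le T$,
$$
\E\,\Big|\frac{\Gamma(t)-\lambda te_1}{L(t)}-\frac{\Gamma(0)}L\Big|^2\le C\omega\,\sqrt{\frac{L(t)}L}\,.
$$
\end{thm}

Thus, as $L\to\infty$ and $L(T)/L\to\infty$, the excess cost is asymptotic to $\frac13\sqrt{5w\lambda/L}$, and the crowd keeps its shape while it expands by any fixed factor. In particular, the dependence on $\sigma(0)$ of the lower bound in Theorem~\ref{thm:main}{\it (i)} is optimal.

\begin{rem}
Replacing $(W,\lambda,h,t)$ by $(\kappa W,\kappa\lambda,\kappa h,t/\kappa)$ only changes the speed at which the equilibrium paths are traveled. So $\lambda_0$ can be taken proportional to the strength of the repulsion. At any given walking speed, the theorems apply to all sufficiently weak multiples of a given repulsion.
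\end{rem}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

We fix a solution pair and the path $\Gamma$ of Proposition~\ref{prop:P}. The letters $c,C$ denote positive constants depending only on $W$. In subsection~\ref{sub:frame} we pass to a moving frame, and in subsection~\ref{sub:dev} we estimate the running cost of random deviations. The upper and lower bounds follow in subsections~\ref{sub:up} and~\ref{sub:low}.

\subsection{The game in the moving frame}\label{sub:frame}

We first check that $\Gamma$ remains optimal when $h$ is replaced by $-\lambda x_1$. For either exit cost, consider a path which starts in $\mathrm{supp}\,\rho_0$ and costs no more than the constant path. Since $\frac12|\dot y-v_i|^2\ge\frac14|\dot y|^2-\frac12|v_i|^2$, its displacement $d:=|y(T)-y(0)|$ satisfies
$$
\frac{d^2}{4T}-\lambda d\le T\|\nabla W\|_\infty^2\,,\qquad\mbox{so that}\qquad d\le(4\lambda+2\|\nabla W\|_\infty)T\,.
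$$
The two costs agree on all such paths, so they have the same minimizers.

Assume $\lambda\ge1$ and put
$$
\ve:=\lambda^{-1/2},\qquad S:=T/\ve,\qquad X_s:=\Gamma(\ve s)-\lambda\ve s\,e_1,\qquad P(s,x):=\E\,W(x-X_s)\,.
$$
Primes now denote derivatives in $s\in[0,S]$. Note that $r(\ve s)=s^{2/5}$. For a path $y$ starting from $x$, let $\xi_s:=y(\ve s)-\lambda\ve s\,e_1$. Then $v_b-\lambda e_1=\ve^{-1}(\xi'+\ve\nabla P(s,\xi))$. Completing the square, the cost of $y$ with the linear exit cost is
$$
T-\tfrac12\lambda^2T-\lambda x_1+\sqrt\lambda\int_0^S\Big(\tfrac12|\xi'+\ve\nabla P(s,\xi)|^2+\partial_1P(s,\xi)\Big)ds\,.
$$
For a random $H^1$ path $\xi$ on $[\tau,S]$, possibly defined on a larger probability space, we set
$$
I_\tau(\xi):=\E\int_\tau^S\Big(\tfrac12|\xi'+\ve\nabla P(s,\xi)|^2+\partial_1P(s,\xi)\Big)ds\,.
$$
Let $\tilde X$ be an independent copy of $X$ and $\Delta:=X-\tilde X$. Since $\E\,\partial_1P(s,X_s)=\E\,\partial_1W(\Delta_s)=0$,
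$$
\G(\tau):=I_\tau(X)=\frac12\,\E\int_\tau^S|X'+\ve\nabla P(s,X)|^2ds\,,\qquad\J-\J_0=\sqrt\lambda\;\G(0)\,.
$$
Final portions of optimal paths are optimal, so
\begin{equation}\label{eq:opt}
0\le\G(\tau)\le I_\tau(\xi)\qquad\mbox{whenever }\xi_\tau=X_\tau\,.
\end{equation}

We measure clustering by
$$
A(s,y):=\E\,P(s,X_s+y)=\E\,W(\Delta_s+y)\,,\qquad N(s):=A(s,0)\,.
$$
Both $P(s,\cdot)$ and $A(s,\cdot)$ are nonnegative with integral $w$, and $A(s,\cdot)$ is even. Moreover $N'=2\,\E[X'\cdot\nabla P(s,X)]$. Expanding the square in $\G$, we see that $H:=\G+\frac\ve2N\ge0$ satisfies
\begin{equation}\label{eq:energy}
H(\tau)+\frac12\int_{\tau_0}^\tau\E|X'|^2ds\le H(\tau_0)\,,\qquad0\le\tau_0\le\tau\le S\,.
\end{equation}

\begin{lem}\label{lem:N}
There is $\beta\in(0,1]$, depending only on $W$, such that $A(s,y)\ge cN(s)$ for $|y|\le\beta$. Moreover, for all $y\in\R^2$,
$$
\int|\nabla P(s,x)|^2dx\le CN(s)\,,\qquad\E|\nabla P(s,X_s+y)|^2\le CN(s)\,.
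$$
\end{lem}

\pf Choose $\beta$ so that $W\ge W(0)/2$ for $|x|\le2\beta$. Tile the plane by a grid of squares $Q$ of diameter $\beta$, and let $q:=\sum_Q\PP(X_s\in Q)^2$. Then $A(s,y)\ge qW(0)/2$ for $|y|\le\beta$.

For any given $y$, the event $|\Delta_s+y|\le2R$ forces the squares containing $X_s$ and $\tilde X_s$ to differ by one of at most $C$ translations. By Cauchy--Schwarz, each translation has probability at most $q$. Hence $\PP(|\Delta_s+y|\le2R)\le Cq$. In particular $cq\le N(s)\le Cq$, which gives the first claim. Finally,
$$
\int|\nabla P|^2dx=\E\int\nabla W(x-X_s)\cdot\nabla W(x-\tilde X_s)\,dx\le C\,\PP(|\Delta_s|\le2R)\le Cq\,,
$$
and $\E|\nabla P(s,X_s+y)|^2\le\E|\nabla W(\Delta_s+y)|^2\le Cq$ by Jensen's inequality.\fine

\subsection{Random deviations}\label{sub:dev}

Put $f:=\partial_1P+\ve^2|\nabla P|^2$. Then $|f|\le C$ and
\begin{equation}\label{eq:crude}
I_\tau(\xi)\le\E\int_\tau^S\big(|\xi'|^2+f(s,\xi)\big)\,ds\,.
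\end{equation}
Let $\chi(z):=(1-|z|)_+$. For $\eta\in(0,1]$ let
$$
\psi_\eta(z):=\begin{cases}0&z<0\,,\\1+z&0\le z\le1\,,\\(2-\eta(z-1))_+&z>1\,.\end{cases}
$$
We use two bounded random vectors, independent of each other and of $(X,\tilde X)$. The vector $Y$ has the even density $\chi(y_1)\chi(y_2)$. The vector $V$ has density $n_\eta\psi_\eta(y_1)\chi(y_2)$, where $n_\eta\le1$ is a normalizing constant.

A shift by $V$ is an attempt to overtake. The jump of $\psi_\eta$ will profit from clusters on the scale of the repulsion, and its rising part from concentration on larger scales.

\begin{lem}\label{lem:dev}
The following facts hold, with constants independent of $\eta$.
\begin{description}
\item{\it (i)} Let $\xi=\zeta+lU$, where $l>0$, $U$ is $Y$ or $V$, and $\zeta$ is independent of $U$. Then
$$
\E P(s,\xi)\le\frac C{l^2}\,,\qquad\E|\nabla P(s,\xi)|^2\le\frac{CN(s)}{l^2}\,,\qquad\E f(s,\xi)\le\frac C{l^3}+\frac{C\ve^2N(s)}{l^2}\,.
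$$
\item{\it (ii)} There is $\ve_0\in(0,1]$, depending only on $W$, such that for $\ve\le\ve_0$, $l_1>0$, $l_2\ge1$ and $\xi=X_s+(l_1V_1,l_2V_2)$,
$$
\E f(s,\xi)\le-\frac{c\,n_\eta}{l_1l_2}N(s)+\frac{n_\eta}{l_1^2l_2}\Big(\eta w-\int_{0<y_1<l_1}A(s,y)\,\chi(y_2/l_2)\,dy\Big).
$$
\end{description}
\end{lem}

\pf {\it (i)} Given $\zeta$, the density of $\xi$ is at most $2l^{-2}$, and its distributional derivative in $x_1$ is at least $-l^{-3}$. Since $P\ge0$ and $\int P\,dx=w$, we get $\E P\le2wl^{-2}$ and $\E\,\partial_1P\le wl^{-3}$. The rest follows from Lemma~\ref{lem:N}.

{\it (ii)} Integrating by parts on $\{y_1>0\}$,
\begin{align*}
\frac{l_1l_2}{n_\eta}\,\E\,\partial_1P(s,\xi)&=\int\partial_1A(s,y)\,\psi_\eta(y_1/l_1)\chi(y_2/l_2)\,dy\\
&=-\int A(s,(0,y_2))\chi(y_2/l_2)\,dy_2-\frac1{l_1}\int_{y_1>0}A(s,y)\,\psi_\eta'(y_1/l_1)\chi(y_2/l_2)\,dy\,.
\end{align*}
By Lemma~\ref{lem:N}, the first term is at most $-cN(s)$. In the second, $\psi_\eta'=1$ on $(0,1)$ and $\psi'_\eta\ge-\eta$ afterwards. The density of $\xi$ is at most $2n_\eta/(l_1l_2)$, so
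$$
\frac{l_1l_2}{n_\eta}\,\ve^2\,\E|\nabla P(s,\xi)|^2\le C\ve^2N(s)\,.
$$
For small $\ve$ this is absorbed by the first term.\fine

\subsection{The upper bounds}\label{sub:up}

We first show that clusters cannot persist.

\begin{lem}\label{lem:first}
After decreasing $\ve_0$, for $\ve\le\ve_0$ there hold
$$
H(0)\le C\,,\qquad\mathcal N:=\int_0^SN(s)(1+s)^{-11/20}ds\le C\,.
$$
\end{lem}

\pf Write $[s]^\alpha:=\min\{s,s^\alpha\}$. On $[0,1]$ we use $|f|\le C$, and integrals over $[1,S]$ are omitted if $S<1$. Test~\eqref{eq:opt} with $\xi_s=X_0+[s]^{2/5}Y$. By~\eqref{eq:crude}, Lemma~\ref{lem:dev}{\it (i)} and $N\le W(0)$,
$$
H(0)\le C+C\int_1^S\big(s^{-6/5}+\ve^2N(s)s^{-4/5}\big)ds\le C+C\ve^2\mathcal N\,.
$$
Next take $\eta=1$ and $\xi_s=X_s+([s]^{19/40}V_1,[s]^{3/40}V_2)$. Both exponents are below $1/2$, so the derivative of the shift is bounded in $L^2(0,\infty)$. By~\eqref{eq:opt}, \eqref{eq:crude} and Lemma~\ref{lem:dev}{\it (ii)},
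$$
0\le2\int_0^S\E|X'|^2ds+C+\int_1^S\big(Cs^{-41/40}-cN(s)s^{-11/20}\big)ds\,.
$$
With~\eqref{eq:energy}, this gives $\mathcal N\le C+CH(0)\le C+C\ve^2\mathcal N$. Since $\mathcal N$ is finite, both bounds follow for small $\ve$.\fine

From now on $\lambda\ge\lambda_0:=\ve_0^{-2}$. For $1\le\tau\le S$, Lemma~\ref{lem:first} implies
\begin{equation}\label{eq:Nint}
\int_0^\tau N\,ds\le C\tau^{11/20}\,,\qquad\int_\tau^S\big(s^{-6/5}+N(s)s^{-4/5}\big)ds\le C\tau^{-1/5}\,.
\end{equation}

The next lemma is the key step. However rough the crowd is, a pedestrian can blur his or her position on the scale $\tau^{2/5}$ at an expected cost $O(\tau^{-1/5})$.

\begin{lem}\label{lem:blur}
Let $1\le\tau\le S$, and let $\xi$ be a random $H^1$ path on $[\tau,S]$ with $\xi_\tau=X_\tau+\tau^{2/5}Y$. Then
$$
H(\tau)\le I_\tau(\xi)+C\tau^{-1/5}\,.
$$
\end{lem}

\pf For $\tau_0\in[0,\tau/2]$, extend $\xi$ to $[\tau_0,\tau]$ by
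$$
\xi_s:=X_s+l(s)Y\,,\qquad l(s):=\tau^{2/5}\Big(\frac{s-\tau_0}{\tau-\tau_0}\Big)^{8/15}.
$$
The triples $(X,\tilde X,Y)$ and $(\tilde X,X,-Y)$ have the same law, and $\nabla W$ is odd. This has two consequences on $[\tau_0,\tau]$. First, $\E\,\partial_1P(s,\xi_s)=\E\,\partial_1W(\Delta_s+lY)=0$. Second, the function $F(s):=\E\,W(\Delta_s+lY)=\E\,P(s,\xi_s)$ satisfies
$$
F'=\E\big[(2X'+l'Y)\cdot\nabla P(s,\xi)\big]\,,\qquad F(\tau_0)=N(\tau_0)\,.
$$
Since $\E[X'\cdot Y]=0$, the expected running cost at time $s$ equals
$$
\tfrac12\E|X'|^2+\tfrac\ve2F'+\tfrac12\,\E\big[\,l'^2|Y|^2+\ve\,l'\,Y\cdot\nabla P(s,\xi)+\ve^2|\nabla P(s,\xi)|^2\big]\,.
$$
By Lemmas~\ref{lem:N} and~\ref{lem:dev}{\it (i)}, the last term is at most $Cl'^2+CN\min\{1,l^{-2}\}$. We apply~\eqref{eq:opt} at time $\tau_0$ and then~\eqref{eq:energy}. The kinetic energy of $X$ and the term $N(\tau_0)$ cancel, leaving
$$
H(\tau)\le I_\tau(\xi)+\tfrac\ve2F(\tau)+C\int_{\tau_0}^\tau l'^2ds+C\int_{\tau_0}^\tau N\min\{1,l^{-2}\}\,ds\,.
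$$
Here $F(\tau)\le C\tau^{-4/5}$ by Lemma~\ref{lem:dev}{\it (i)}, and $\int l'^2ds\le C\tau^{-1/5}$ because $8/15>1/2$.

It remains to average over $\tau_0\in[0,\tau/2]$. We have $l(s)\ge\big((s-\tau_0)/\tau^{1/4}\big)^{8/15}$. By Fubini's theorem and~\eqref{eq:Nint}, the average of the last integral is at most
$$
\frac2\tau\cdot\tau^{1/4}\int_0^\infty\min\{1,z^{-16/15}\}\,dz\cdot\int_0^\tau N\,ds\le C\tau^{-3/4+11/20}=C\tau^{-1/5}\,.
$$
This proves the lemma.\fine

Choose $\xi_s=X_\tau+s^{2/5}Y$. By~\eqref{eq:crude}, Lemma~\ref{lem:dev}{\it (i)} and~\eqref{eq:Nint}, $I_\tau(\xi)\le C\tau^{-1/5}$. Hence
\begin{equation}\label{eq:decay}
\int_\tau^S\E|X'|^2ds\le2H(\tau)\le C\tau^{-1/5}\,,\qquad1\le\tau\le S\,.
\end{equation}
Let $\Sigma(s):=\sigma(\ve s)$ be the standard deviation of $X_s$. By~\eqref{eq:decay}, an increment of $X$ within $[2^j,2^{j+1}]$ has $L^2(\PP)$ norm at most $C2^{2j/5}$. The increment over $[0,1]$ has norm at most $\sqrt{2H(0)}\le C$. Summing, we obtain a constant $C_0$ such that
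\begin{equation}\label{eq:up}
\Sigma(\tau)\le\Sigma(0)+C_0\tau^{2/5}\,,\qquad1\le\tau\le S\,.
\end{equation}

\subsection{The lower bounds}\label{sub:low}

If part of the crowd were concentrated, even at a single instant, it would pay to move just ahead of it. The following lemma makes this precise.

\begin{lem}\label{lem:disp}
For each $p\in(0,1)$ there is $\delta\in(0,\frac12]$, depending only on $W$ and $p$, such that
$$
\PP\big(|\Delta_\tau|\le\delta\tau^{2/5}\big)<p\qquad\mbox{whenever }\tau\le S\mbox{ and }\delta\tau^{2/5}\ge R\,.
$$
\end{lem}

\pf Suppose that the inequality fails for some $\delta\le\frac12$ and some such $\tau$. We will bound $\delta$ from below in terms of $W$ and $p$. Put $r:=\tau^{2/5}$. Since $R\ge1$, we have $r\ge2$ and $\tau>4$. All time intervals below are intersected with $[0,S]$, and $c_p,C_p$ depend only on $W$ and $p$.

For $s\in[\tau/2,2\tau]$ let $\vartheta(s):=|s-\tau|/\tau$. By~\eqref{eq:decay}, $\E|\Delta_s-\Delta_\tau|^2\le Cr^2\vartheta(s)$. By Chebyshev's inequality there is $K\ge4$, depending only on $W$ and $p$, such that
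$$
l(s):=Kr\sqrt{\delta^2+\vartheta(s)}\qquad\mbox{satisfies}\qquad\PP\big(|\Delta_s|\le l(s)/4\big)\ge p/2\,.
$$
Since $l\ge4R$, the integral of $A(s,\cdot)$ over $B(0,l/2)$ is at least $wp/2$. Half of it lies in $\{y_1>0\}$, by evenness, and $\chi(y_2/l)\ge\frac12$ on this ball. So the integral in Lemma~\ref{lem:dev}{\it (ii)}, with $l_1=l_2=l$, is at least $wp/8$. Choosing $\eta:=p/16$, we get
\begin{equation}\label{eq:gain}
\E f\big(s,X_s+l(s)V\big)\le-c_p\,l(s)^{-3}\,,\qquad s\in[\tau/2,2\tau]\,.
\end{equation}

Define $\xi:=X+y$ on $[\tau/4,S]$ as follows. On $[\tau/4,\tau/2]$, the shift $y$ interpolates linearly between $(\tau/4)^{2/5}Y$ and $l(\tau/2)V$. On $[\tau/2,2\tau]$ it equals $l(s)V$. Afterwards it equals $l(2\tau)\big(s/(2\tau)\big)^{2/5}V$. We estimate the three contributions to~\eqref{eq:crude}.

On $[\tau/2,2\tau]$ we have $l'^2=K^2r^2/\big(4\tau^2(\delta^2+\vartheta)\big)$, and elsewhere $|y'|\le C_ps^{-3/5}$. Together with~\eqref{eq:decay}, this gives
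$$
\E\int_{\tau/4}^S|\xi'|^2ds\le C_p\,\tau^{-1/5}\log(1/\delta)\,.
$$
Outside $[\tau/2,2\tau]$, either $Y$ or $V$ enters $y(s)$ with a coefficient of at least $cs^{2/5}$. By Lemma~\ref{lem:dev}{\it (i)} and~\eqref{eq:Nint}, the integral of $\E f(s,\xi)$ over those times is at most $C\tau^{-1/5}$. Finally, $l\le\sqrt2K\delta r$ on $[\tau-\delta^2\tau,\tau]$. By~\eqref{eq:gain}, the integral of $\E f(s,\xi)$ over $[\tau/2,2\tau]$ is therefore at most $-c_p\,\delta^2\tau(\delta r)^{-3}=-c_p\tau^{-1/5}/\delta$.

Lemma~\ref{lem:blur}, applied at time $\tau/4$, now yields
$$
0\le H(\tau/4)\le\tau^{-1/5}\big(C_p\log(1/\delta)-c_p/\delta\big)\,,
$$
which is impossible for small $\delta$.\fine

\n{\it Conclusion of the proof of Theorem~\ref{thm:main}.} If a ball of radius $\delta\tau^{2/5}/2$ has mass $\mu$ for the law of $X_\tau$, then $\PP(|\Delta_\tau|\le\delta\tau^{2/5})\ge\mu^2$. So {\it (iii)} follows from Lemma~\ref{lem:disp}, applied with $p^2$ in place of $p$.

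Since $\Sigma^2=\frac12\E|\Delta|^2$, the lemma with $p=\frac12$ provides constants $c_0\in(0,1)$ and $\tau_*\ge1$ such that
\begin{equation}\label{eq:low}
\Sigma(\tau)\ge c_0\tau^{2/5}\,,\qquad\tau_*\le\tau\le S\,.
\end{equation}
Together with~\eqref{eq:up}, this proves {\it (ii)}.

The upper bound in {\it (i)} is $\G(0)\le H(0)\le C$. For the lower bound, define $K_0>1$ by $c_0K_0^{2/5}=2+C_0$. Let $\tau:=\Lambda(1+\Sigma(0))^{5/2}$, where $\Lambda\ge\tau_*$ will be fixed in terms of $W$. The hypothesis on $r(T)$ allows us to assume $K_0\tau\le S$. By~\eqref{eq:up}, \eqref{eq:low} and~\eqref{eq:energy},
$$
\tau^{2/5}\le\Sigma(K_0\tau)-\Sigma(\tau)\le\big(\E|X_{K_0\tau}-X_\tau|^2\big)^{1/2}\le\sqrt{2K_0\tau H(\tau)}\,.
$$
By~\eqref{eq:Nint} there is $s\le\tau$ with $N(s)\le C\tau^{-9/20}$. As $\G$ and $H$ are nonincreasing,
$$
\G(0)\ge H(s)-\frac\ve2N(s)\ge\frac{\tau^{-1/5}}{2K_0}-C\tau^{-9/20}\ge\frac{\tau^{-1/5}}{4K_0}\,,
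$$
provided $\Lambda$ is large. The right hand side equals $c(1+\sigma(0))^{-1/2}$.\fine

\section{Proof of Theorem~\ref{thm:egg}}\label{sec:proof2}

We keep the notation of Section~\ref{sec:proof1}. The profile $M$ was found by formally replacing $W$ with $w\delta_0$ and seeking a crowd which expands by dilations, as is done for power couplings in~\cite{BGU,CMP}. We use that crowd as a deviation, in the spirit of the uniqueness argument of~\cite{LL}.

The function $M$ is continuous, and $\int M\,dy=\frac5{36}\int_{-1}^1\frac{27}4b^4\,dy_2=1$. Since $D$ contains the unit disc, the weak derivative of $M$ in $y_1$ satisfies
\begin{equation}\label{eq:M}
\partial_1M=\tfrac5{12}(1-|y|^2)\,\mathbf 1_D\ \ge\ \tfrac5{12}(1-|y|^2)\qquad\mbox{a.e. in }\R^2\,.
\end{equation}
From $\int M\,\partial_1M\,dy=0$ we also get $\int|y|^2M\,dy=1$.

Put $a(s):=L(\ve s)$, $\gamma:=\frac13\sqrt{5w}$ and $k:=\frac5{12}w$. Then $a(0)=L$ and
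\begin{equation}\label{eq:a}
a'=\gamma a^{-3/2}\,,\qquad a''=-2ka^{-4}\,,\qquad(aa')'=-\tfrac12a'^2\,.
\end{equation}
Let $Z_s:=X_s/a(s)$ and $g(s):=\E|Z_s|^2-1$, so that $g(0)=0$ and $g\ge-1$. The deviation $\xi_s:=a(s)Z_0$ starts from $X_0$ and has density $a^{-2}M(\cdot/a)$. Writing $\|\cdot\|$ for the norm of $L^2(ds\otimes\PP)$, we have
\begin{equation}\label{eq:kin}
\tfrac12\|\xi'\|^2=\frac12\int_0^Sa'^2ds=\gamma\big(L^{-1/2}-a(S)^{-1/2}\big)\,.
\end{equation}

We estimate the other terms of $I_0(\xi)$. Since $\int|x|^2P\,dx=w\,\E|X_s|^2+\int|x|^2W\,dx$, an integration by parts and~\eqref{eq:M} give
$$
\E\,\partial_1P(s,\xi_s)\le-\frac5{12a^3}\int P(s,x)\Big(1-\frac{|x|^2}{a^2}\Big)dx\le ka^{-3}g+Ca^{-5}\,.
$$
By~\eqref{eq:a}, $\int_0^Sa^{-5}ds\le CL^{-5/2}$. Next, $a\ge L$ and $a\ge c(1+s)^{2/5}$, so Lemma~\ref{lem:N} yields
$$
\E|\nabla P(s,\xi_s)|^2\le CN(s)\,a^{-2}\le CL^{-5/8}N(s)(1+s)^{-11/20}\,.
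$$
By Lemma~\ref{lem:first}, $\|\nabla P(\cdot,\xi)\|^2\le CL^{-5/8}$, and so $\|\xi'\|\,\|\nabla P(\cdot,\xi)\|\le CL^{-9/16}$. Finally, $N(0)\le w\|\rho_0\|_\infty\le CL^{-2}$. Hence~\eqref{eq:energy} and~\eqref{eq:opt} imply
\begin{equation}\label{eq:sandwich}
\tfrac12\|X'\|^2-CL^{-2}\le\G(0)\le\int_0^S\big(\tfrac12a'^2+ka^{-3}g\big)ds+CL^{-9/16}\,.
\end{equation}

From $X'=aZ'+a'Z$ and~\eqref{eq:a} we obtain the identity
$$
\tfrac12a'^2+ka^{-3}g=\tfrac12\E|X'|^2-\tfrac12a^2\,\E|Z'|^2-\tfrac12(aa'g)'\,.
$$
We insert it in~\eqref{eq:sandwich} and use $-(aa'g)(S)\le\gamma a(S)^{-1/2}$. By the definition of $\omega$,
$$
\tfrac12\|X'\|^2-CL^{-2}\le\G(0)\le\tfrac12\|X'\|^2-\tfrac12\|aZ'\|^2+C\omega L^{-1/2}\,.
$$
It follows that
\begin{equation}\label{eq:small}
\|aZ'\|^2\le C\omega L^{-1/2}\,,\qquad\big|\G(0)-\tfrac12\|X'\|^2\big|\le C\omega L^{-1/2}\,.
\end{equation}
Since $\int_0^sa^{-2}\le2\gamma^{-1}\sqrt{a(s)}$, the Cauchy--Schwarz inequality gives $\E|Z_s-Z_0|^2\le C\omega\sqrt{a(s)/L}$. This is the second assertion of the theorem.

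For the first, let $U:=Z-Z_0$. As in the proof of Hardy's inequality, \eqref{eq:a} and $U_0=0$ give
$$
\|a'U\|^2=-2\,\E\int_0^S(aa')'|U|^2ds\le4\,\E\int_0^Saa'\,U\cdot Z'\,ds\le4\,\|a'U\|\,\|aZ'\|\,.
$$
Therefore $\|X'-\xi'\|=\|aZ'+a'U\|\le5\|aZ'\|\le C\sqrt\omega\,L^{-1/4}$. Combining this with~\eqref{eq:kin}, \eqref{eq:small} and $\omega\le2$, we get $|\G(0)-\gamma L^{-1/2}|\le C\sqrt\omega\,L^{-1/2}$. It remains to multiply by $\sqrt\lambda$.\fine

\section{Extensions and open problems}\label{sec:fine}

\subsection{A toll which stops the race}

The inefficiency can be removed within the class of costs allowed in~\cite{P}, by charging each pedestrian for the push he or she receives. Replace the running cost $1$ in~\eqref{eq:cost} by
$$
\ell[\rho](x):=\ell_0+\lambda\,e_1\cdot v_i[\rho](x)\,,\qquad\ell_0>\lambda\|\nabla W\|_\infty\,.
$$
The second term has zero average over the crowd. By the argument for~\eqref{eq:hlow}, every path starting from $x\in\mathrm{supp}\,\rho_0$ costs at least
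$$
\ell_0T-\lambda x_1+\int_0^T\big(\tfrac12|v_b|^2-\lambda|v_b|\big)dt\,,
$$
with equality for $v_b\equiv\lambda e_1$. An optimal control therefore has $|v_b|=\lambda$ almost everywhere. Its path ends where $h$ is linear, and this forces $v_b=\lambda e_1$. So for every $\lambda>0$ the only highly rational crowd of the modified game is the basic one.

\subsection{Open problems}

The restriction $\lambda\ge\lambda_0$ is used to absorb the term $\ve^2|\nabla P|^2$ in Lemmas~\ref{lem:dev} and~\ref{lem:first}. We do not know whether the law $t^{2/5}$ holds for every $\lambda>0$.

Theorem~\ref{thm:main} gives the size of the crowd for all initial data, but Theorem~\ref{thm:egg} gives its shape only when it starts as an egg. We do not know whether every crowd approaches the profile $M$ at times which are large, but small compared with $T$. For power couplings on the line the analogous statement is proved in~\cite{M} by means of a Lyapunov functional, for which we have found no counterpart.

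Finally, our proofs use that the repulsion is odd. This fails for the anisotropic interactions of~\cite{CPT,CrPrTo}, where pedestrians react only to those in front of them. The rate of dispersion in those models remains to be found.

\end{document}
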